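# Hard-Label Attacks Attain the Brunn–Minkowski Bound in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a classifier with a compact decision-region in $\mathbb R^d$, and an input drawn uniformly from that region. Fix any norm, and let $R$ be the radius of the ball with the same volume as the region. By the Brunn–Minkowski inequality, an attacker who knows the classifier can fool it on a fraction $1-(1-\varepsilon/R)_+^d$ of the inputs with perturbations of size $\varepsilon$, and no larger fraction can be guaranteed. We prove that the same rate is attained, up to any fixed additive error, by an attacker who sees one input and asks for polynomially many labels. This attacker is given no other information about the region, which need not be smooth, convex or connected. For $\ell_p$ norms, $d\,\mathrm{polylog}(d)$ queries suffice. For the Euclidean norm and $k\le d$ queries, the optimal budget is of order $R/\sqrt{kd}$, and it is attained in a random low-dimensional subspace. The main proof builds a substitute for Knothe's transport map from random walks that are not required to mix.

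## 1 Introduction

Small perturbations of an input can change the prediction of a neural network (Szegedy et al., 2014), and in practice they can be found without looking inside the model. SimBA (Guo et al., 2019) queries scores along a few random directions. The Boundary Attack (Brendel et al., 2018) and HopSkipJump (Chen et al., 2020) use only predicted labels.

Dohmatob, Guo and Goibert (2022), henceforth DGG, set out to explain this success. For smooth classifiers, they show that subspaces aligned with the gradients contain adversarial perturbations. They also identify a setting that needs no smoothness, namely uniform data on a compact decision-region. If the region has the volume of a Euclidean ball of radius $R$, then a random vector of length $O(R/\sqrt d)$ fools the classifier on most inputs.

That attack makes no queries. At the other extreme, isoperimetry shows that an attacker with complete knowledge needs a budget of only $O(R/d)$, in any norm. Black-box attacks lie between the two. This raises the question of whether a sufficiently irregular region can hide the perturbations that isoperimetry guarantees. We show that it cannot.

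### 1.1 Main contributions

**– Arbitrary norms.** For every norm and every $\delta>0$, one attack with $d^{O(1/\delta)}$ label queries has fooling rate at least
$$1-(1-\varepsilon/R)_+^d-\delta$$
on every compact decision-region in high dimension (Theorem 5.1). Apart from $\delta$, this cannot be improved even with unlimited queries. This is our main result.

**– Nearly linear query complexity for $\ell_p$ norms.** For $1\le p\le\infty$ and fixed $\delta$, the same rate is attained with $d\,\mathrm{polylog}(d)$ queries (Theorem 6.1). For $p=2$, at least $\Omega(d)$ queries are necessary.

**– Low-dimensional attacks.** With $k\le d$ queries, the optimal Euclidean budget is of order $R/\sqrt{kd}$ (Theorems 4.1 and 4.2). This interpolates between the bound of DGG and the isoperimetric bound. We also give a guarantee for any prescribed subspace, with a number of queries that does not depend on $d$ (Corollary 5.2).

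### 1.2 Literature overview

Isoperimetric arguments for the existence of adversarial examples appear in Fawzi et al. (2018), Shafahi et al. (2019) and Mahloujifar et al. (2019). Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) made such arguments algorithmic for product measures under the Hamming distance. The closest work to ours is that of Beigi et al. (2025). They implement the Knothe–Rosenblatt transport by sampling conditional distributions, and obtain a dimension-free Euclidean bound for Gaussian data. These algorithms use a sampler for the ambient distribution, and their cost is polynomial in the inverse measure of the target set. In our setting the data distribution is itself unknown, and the region may fill an exponentially small part of any box that contains it.

Nelson et al. (2012) study the evasion of classifiers with a convex decision-region. They show that for $p>1$, leaving a convex set at nearly minimal $\ell_p$ cost can require exponentially many queries. Głuch and Urbanke (2021) prove query lower-bounds from the entropy of decision-boundaries. These results are compatible with ours, because we compete with the isoperimetric bound rather than with the closest adversarial example. Non-convex sets can be sampled with membership queries under isoperimetry and volume-growth assumptions (Vempala and Wibisono, 2026). We make no such assumptions.

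Our proof draws on three classical ideas. The first is the triangular map of Knothe (1957), as used in Gromov's proof of the isoperimetric inequality (Milman and Schechtman, 1986). The second is the device of Besag and Clifford (1989), who obtain exchangeable samples by running a Markov chain backward and then forward. The third is the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). To our knowledge, no earlier polynomial-query attack attains the sharp bound on arbitrary regions, or even the order $R/d$ for general norms.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and $e_1,\dots,e_d$ for the standard basis. Lebesgue measure is $\mathrm{vol}$, and total variation distance is $\mathrm{TV}$. Logarithms are natural. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^d$, with closed unit ball $B$.

### 2.1 Binary classification and hard-label attacks

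We identify a binary classifier with its positive decision-region $K\subseteq\mathbb R^d$, and work in the model of DGG.

**Condition 2.1 (Compact decision-region).** The set $K$ is compact and has positive volume, and the input $X$ is uniform on $K$.

The *iso-volumetric radius* of $K$ is $R=(\mathrm{vol}\,K/\mathrm{vol}\,B)^{1/d}$.

**Definition 2.2 (Fooling rate of an attack).** An *attack* $\mathcal A$ is a randomized procedure that receives $X$, adaptively asks whether points of its choice belong to $K$, and returns a vector $\Delta$. Its fooling rate with budget $\varepsilon$ is
$$\mathrm{FR}(\mathcal A;\varepsilon)=\mathbb P\big(X+\Delta\notin K,\ \|\Delta\|\le\varepsilon\big).$$

An attack may depend on the norm and on $\varepsilon$. It has access to $K$ only through its input and its queries. We measure its cost by the number of queries.

### 2.2 The white-box benchmark

Let $K_\varepsilon=\{x:x+\varepsilon B\subseteq K\}$ be the set of robust inputs. Since $K_\varepsilon+\varepsilon B\subseteq K$, the Brunn–Minkowski inequality gives
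$$\mathbb P(X\notin K_\varepsilon)\ \ge\ 1-(1-\varepsilon/R)_+^d, \tag{1}$$
with equality for $K=RB$. Hence no attack can guarantee more than the right-hand side. It is convenient to put
$$t=\min(d\varepsilon/R,\ d),$$
so that this bound reads $1-(1-t/d)^d$. From $e^t(1-t/d)^d\ge(1-t^2/d^2)^d\ge1-t^2/d$ we get
$$e^{-t}\le(1-t/d)^d+1/d. \tag{2}$$

## 3 Summary of main results

**High-level overview.** Each of our attacks repeats a small random step until it leaves $K$. The step is designed to lower the density of the uniform measure at most points of $K$. The surviving mass then decays exponentially, whatever the shape of the boundary.

### 3.1 Expanding steps

Let $\nu$ be a measure of mass at most one, and let $Q$ be a sub-Markov kernel on the same space. The mass lost by $Q$ represents runs of the attack that have stopped.

**Definition 3.1 (Expanding step).** Given $\eta>0$ and a measurable function $D$, the kernel $Q$ is *$(\eta,D)$-expanding* if $\nu Q\le(1-\eta D)\,\nu$.

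One can think of $\eta$ as a time step and of $D$ as the divergence of a velocity field. We allow $D$ to take negative values.

**Lemma 3.2 (Expansion forces escape).** *If $Q$ is $(\eta,D)$-expanding and $0<D_0\le1/\eta$, then the mass of $\nu Q^T$ is at most*
$$e^{-\eta TD_0}+\min(\eta T,\,1/D_0)\int(D_0-D)_+\,d\nu .$$

**Example.** Let $F\subseteq\mathbb R^n$ be measurable, let $\xi$ be a random vector, and let $N\ge1$ be an integer. The *segment move* from $x$ draws $\xi$ and a uniform $s\in[N]$, and queries $x+s\xi/N$. If this point is outside $F$, it moves to $x+\xi/N$. Otherwise it stays at $x$.

**Lemma 3.3 (Segment move).** *The segment move sends Lebesgue measure to a measure whose density at $y\in F$ is $1-\mathbb P(y+\xi\notin F)/N$.*

Both lemmas are proved in Appendix A.

### 3.2 The three regimes

For a fixed error $\delta$, our results are as follows.

| Norm | Queries | Guarantee |
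|---|---|---|
| Euclidean | $2k$, with $k\le d$ | rate $1-\delta$ at budget $O(R/\sqrt{kd})$ |
| $\ell_p$, $1\le p\le\infty$ | $d\,\mathrm{polylog}(d)$ | the bound (1), minus $\delta$ |
| arbitrary | $d^{O(1/\delta)}$ | the bound (1), minus $\delta$ |

The first row uses only the segment move. The other two need a step whose expansion matches the isoperimetric constant.

**Non-uniform data.** The attacks do not use the law of $X$. If this law has density at most $M/\mathrm{vol}\,K$ on $K$, their failure probabilities therefore grow by a factor of at most $M$.

## 4 Results for low-dimensional attacks

In this section the norm is Euclidean. Proofs are in Appendix B.

### 4.1 Warm-up: From random noise to a query attack

Lemmas 3.2 and 3.3 turn any noise that usually leaves $K$ into an attack with $k$ steps, each about $k$ times shorter than the noise. The steps are nearly orthogonal, so the budget falls by a factor of order $\sqrt k$.

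**Theorem 4.1 (Attack in a random subspace).** *Let $\delta\in(0,1)$ and $\lambda=\log(3/\delta)$. Suppose $\lambda\le k\le d$ and $4\lambda\le d$. For every $\varepsilon>0$ there is an attack with at most $2k$ queries, whose output lies in a uniformly random $k$-dimensional subspace, such that under Condition 2.1*
$$\mathrm{FR}(\mathcal A;\varepsilon)\ge1-\delta\qquad\text{whenever}\qquad\varepsilon\ge24\,\lambda^{3/2}R/\sqrt{kd}.$$

### 4.2 A matching bound

**Theorem 4.2.** *Let $d\ge2$, $k\ge1$ and $\varepsilon\le R/(40\sqrt{kd})$. For every attack with at most $k$ queries, there is a ball $K$ of radius $R$ on which $\mathrm{FR}(\mathcal A;\varepsilon)\le1/3$.*

At $\varepsilon=R/d$ the bound (1) exceeds $1-1/e$. Approaching it therefore takes more than $d/1600$ queries.

## 5 Results for arbitrary norms

### 5.1 Main result

**Theorem 5.1 (Label queries attain the Brunn–Minkowski bound).** *There is an absolute constant $c$ such that the following holds for every norm on $\mathbb R^d$ and every $\varepsilon>0$.*

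*(A) Let $\delta\in(0,1)$ and $d\ge c/\delta^2$. There is an attack with at most $d^{c/\delta}$ queries such that, for every $K$ satisfying Condition 2.1,*
$$\mathrm{FR}(\mathcal A;\varepsilon)\ \ge\ 1-(1-\varepsilon/R)_+^d-\delta .$$

*(B) Let $d\ge10^4$. There is an attack with at most $d^c$ queries such that, for every such $K$ with $t>1$,*
$$\mathrm{FR}(\mathcal A;\varepsilon)\ \ge\ 1-\frac{1+\log t}{t}-\frac{14}{\sqrt d}.$$

Part (A) says that balls are, up to $\delta$, the most robust regions of a given volume even against polynomial-query attackers. Part (B) shows that a polynomial of fixed degree already reaches the optimal order $R/d$. Neither attack needs to know $R$.

### 5.2 Proof idea

The Knothe map $G$ from $K$ to $B$ is triangular: $G_i$ depends only on $x_1,\dots,x_i$. Its diagonal derivatives are nonnegative and have product $R^{-d}$, so $\operatorname{div}G\ge d/R$. Following $G$ for time $\varepsilon$ costs a budget of at most $\varepsilon$, and leaves a fraction of at most $e^{-d\varepsilon/R}$ inside $K$. However, $G$ is built from the conditional marginals of $K$, which the attacker cannot sample.

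We replace these marginals by local ones. Freeze the first $i-1$ coordinates, and run a random walk in $K$ from the current point to an *anchor*. Then run many independent walks from the anchor, and record the histogram of their $i$th coordinates. Two facts hold however slowly the walk mixes.

1. By reversibility, the current point is distributed like one more walk from the anchor. So the histogram typically gives its $i$th coordinate not much less weight than the true conditional marginal does.
2. A walk of length $\tau$ in $\mathbb Z^d$ has entropy $O(d\log\tau)$. So for polynomially large $\tau$, the law of the anchor barely changes, on average, when an unfrozen coordinate moves by one step.

The histogram may depend arbitrarily on the frozen coordinates. Because the map is triangular, this dependence does not enter its divergence. Treating the coordinates in blocks of size $1/\delta$ makes the first fact precise enough to give the sharp constant. The full proof is in Appendix C.

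### 5.3 Application to prescribed subspaces

For a $k$-dimensional subspace $V$, let
$$R_V(x)=\left(\frac{\mathrm{vol}_k(K\cap(x+V))}{\mathrm{vol}_k(B\cap V)}\right)^{1/k}.$$

**Corollary 5.2.** *If $k\ge c/\delta^2$, there is an attack with at most $k^{c/\delta}$ queries and output in $V$ such that, under Condition 2.1,*
$$\mathrm{FR}(\mathcal A;\varepsilon)\ge1-\mathbb E\big[(1-\varepsilon/R_V(X))_+^k\big]-\delta .$$

Indeed, given the affine space $X+V$, the input is uniform on the corresponding slice of $K$, and Theorem 5.1(A) applies there. The volume of the slice plays the role that the margin and the gradient alignment play in the subspace bounds of DGG.

## 6 Results for $\ell_p$ norms

An $\ell_p$ ball contains a product of low-dimensional balls with almost the same volume radius. The attack can therefore work on a few coordinates at a time, and needs no long random walks.

**Theorem 6.1 (Nearly linearly many queries).** *For every $\delta\in(0,1)$ there are $c_\delta$ and $d_\delta$ with the following property. Let $d\ge d_\delta$, $1\le p\le\infty$ and $\varepsilon>0$. For the $\ell_p$ norm, there is an attack with at most $d(\log d)^{c_\delta}$ queries such that, for every $K$ satisfying Condition 2.1,*
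$$\mathrm{FR}(\mathcal A;\varepsilon)\ \ge\ 1-(1-\varepsilon/R)_+^d-\delta .$$

The proof is in Appendix D. For $p=2$, Theorem 4.2 shows that the number of queries is optimal up to the logarithmic factor.

## 7 Concluding remarks

For compact decision-regions with uniform data, label queries achieve the worst-case guarantee of a white-box attacker in every norm. The results concern query complexity. The exponents in Theorems 5.1 and 6.1 are large, and we make no claim about practical performance. We do not know whether the number of queries in Theorem 5.1(A) can be made polynomial in both $d$ and $1/\delta$, or whether nearly linearly many queries suffice for every norm.

# Appendix

## A Auxiliary lemmas

### A.1 Proof of Lemma 3.2

Let $f_n$ be the density of $\nu Q^n$ with respect to $\nu$. Put $c_n=(1-\eta D_0)^n$ and $r_n=\int(f_n-c_n)_+\,d\nu$, so that $r_0=0$. We have
$$\nu Q^{n+1}\le c_n\,\nu Q+\big((f_n-c_n)_+\nu\big)Q .$$
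The first term is at most $\big(c_{n+1}+c_n\eta(D_0-D)_+\big)\nu$, and the second has mass at most $r_n$. Hence
$$r_{n+1}\le r_n+c_n\eta\int(D_0-D)_+\,d\nu.$$
The mass of $\nu Q^T$ is at most $c_T+r_T$, and $\eta\sum_{n<T}c_n\le\min(\eta T,1/D_0)$. ∎

### A.2 Proof of Lemma 3.3

Let $g$ be the indicator of the complement of $F$. For fixed $\xi$, the density at $y$ is
$$1-\frac1N\sum_{s=1}^Ng\Big(y+\frac{s\xi}N\Big)+\frac1N\sum_{s=1}^Ng\Big(y+\frac{(s-1)\xi}N\Big)=1+\frac{g(y)-g(y+\xi)}N .$$
The two sums account for the mass leaving $y$ and the mass arriving from $y-\xi/N$. Now average over $\xi$ and use $g(y)=0$. ∎

### A.3 Reduction to a union of cubes

In this subsection, and in Appendices C and D, we rescale the norm so that $\varepsilon=1$. Thus $B$ is the set of allowed perturbations. We assume
$$\delta\le1/100,\qquad d\ge\delta^{-2},\qquad[-1,1]^d\subseteq\delta B. \tag{3}$$
The inclusion can be arranged by a linear change of coordinates, which affects neither $t$ nor the fooling rate.

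For $z\in\mathbb Z^d$ let $C_z=z+[0,1)^d$. Put $Z=\lfloor X\rfloor$ and $y_Z=X$. For every $z\ne Z$, let $y_z$ be an independent uniform point of $C_z$, drawn when first needed. Define
$$S=\{z:y_z\in K\},\qquad K_S=\bigcup_{z\in S}C_z,\qquad t_S=d\Big(\frac{\mathrm{vol}\,B}{|S|}\Big)^{1/d}.$$
Testing membership in $S$ or $K_S$ costs at most one query.

**Lemma A.1.** *Assume (3).*

*(a) Given $(y_z)_{z\in\mathbb Z^d}$, the point $Z$ is uniform on the finite set $S$.*

*(b) With probability at least $1-\delta$, we have $t_S\ge(1-\delta)t$.*

*(c) If $x_0\in C_Z$, $x\notin K_S$ and $x-x_0\in(1-2\delta)B$, then $y_{\lfloor x\rfloor}\notin K$ and $y_{\lfloor x\rfloor}-X\in B$.*

*Proof.* Given $X$, each $z\neq Z$ lies in $S$ with probability $\mathrm{vol}(K\cap C_z)$. So $\mathbb E|S|\le1+\mathrm{vol}\,K$, and $S$ is almost surely finite. Let $\mathbb P_0$ be the law under which all the $y_z$ are independent and uniform in their cubes. The joint law of $(Z,y)$ is $\mathbf 1\{y_z\in K\}\,\mathbb P_0(dy)/\mathrm{vol}\,K$, which proves (a).

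Let $v=\max(\mathrm{vol}\,K,\mathrm{vol}\,B)\ge1$, so that $t=d(\mathrm{vol}\,B/v)^{1/d}$. By Markov's inequality, $|S|\le2v/\delta$ with probability at least $1-\delta$. Since $(\delta/2)^{1/d}\ge1-\delta$, this proves (b).

For (c), both $x_0-X$ and $y_{\lfloor x\rfloor}-x$ lie in $[-1,1]^d\subseteq\delta B$. ∎

### A.4 A truncated Knothe map

**Lemma A.2.** *Let $L\subseteq\mathbb R^n$ be a convex body and let $0<\delta<1/2$. Let $q$ be a probability density on $\mathbb R^n$ that is constant on each cell of a grid of translates of $[0,a)^n$. There is a measurable map $G^q:\mathbb R^n\to L$ with the following properties.*

*(a) $G^q_i(x)$ depends only on $x_1,\dots,x_i$ and on the marginal of $q$ on the first $i$ coordinates.*

*(b) $G_i^q$ is nondecreasing and Lipschitz as a function of $x_i$. At every $x$, the right derivatives satisfy*
$$\sum_i\partial_iG^q_i(x)\ge(1-2\delta)\,n\,\big(q(x)\,\mathrm{vol}\,L\big)^{1/n}.$$

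*(c) If $a=1$, $0<\kappa\le\delta^2$, and the segment $[x,x+\kappa e_i)$ lies in one cell, then*
$$G^q_i(x+\kappa e_i)-G^q_i(x)\ge\frac{\kappa}{1+\delta}\,\partial_iG^q_i(x).$$

*Proof.* Let $U$ be uniform on $L$. Define $\Psi:(0,1)^n\to\operatorname{int}L$ recursively, by letting $\Psi_i(u)$ be the $u_i$-quantile of $U_i$ given $U_{<i}=\Psi_{<i}(u)$. Let $\psi_i(u)>0$ be the conditional density at this quantile. Then
$$\partial\Psi_i/\partial u_i=1/\psi_i,\qquad\prod_i\psi_i=1/\mathrm{vol}\,L.$$
The conditional density is log-concave, by the Brunn–Minkowski inequality. The right derivative of $\psi_i$ in $u_i$ equals the logarithmic derivative of that density at the quantile. Hence $\psi_i$ is concave in $u_i$.

Let $s_i(x)$ be the conditional density of $x_i$ given $x_{<i}$ under $q$, with $s_i=0$ where the marginal density of $x_{<i}$ vanishes. Then $\prod_is_i=q$. Set
$$u_i(x)=\delta+(1-2\delta)\int_{-\infty}^{x_i}s_i(x_{<i},r)\,dr,\qquad G^q(x)=\Psi(u(x)).$$
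Property (a) is immediate. We have $u_i\in[\delta,1-\delta]$ and $\partial_iG_i^q=(1-2\delta)s_i/\psi_i$. So (b) follows from the AM–GM inequality.

In (c), $s_i$ is constant along the segment and is at most $1$. So $u_i$ grows by at most $\delta^2$, hence by a factor of at most $1+\delta$. For a positive concave function $\psi$ on $(0,1)$, the ratio $\psi(u)/u$ is nonincreasing. Thus $\psi_i$ also grows by a factor of at most $1+\delta$ along the segment. Integrating $\partial_iG_i^q$ gives (c). ∎

## B Proofs for low-dimensional attacks

### B.1 Proof of Theorem 4.1

Define $R_0$ by $\varepsilon=24\lambda^{3/2}R_0/\sqrt{kd}$, so that $R\le R_0$. Let $\sigma=4R_0\sqrt\lambda/d$ and $N=\lfloor k/\lambda\rfloor$. The attack performs up to $k$ segment moves for $K$, with $\xi\sim\mathcal N(0,\sigma^2I_d)$. After each move it queries the current point, and it stops if that point is outside $K$.

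We bound the probability that the noise stays in $K$ as DGG do. The Riesz rearrangement inequality states that $\iint f(x)g(x-y)h(y)\,dx\,dy$ does not decrease when the nonnegative functions $f,g,h$ are replaced by their symmetric decreasing rearrangements (Lieb and Loss, 2001, Theorem 3.7). So $\mathbb P(X+\xi\in K)$ is largest when $K=RB$. The intersection of $RB$ with its translate by $\xi$ lies in a ball of radius $(R^2-\|\xi\|^2/4)_+^{1/2}$. Therefore
$$\mathbb P(X+\xi\in K)\le\mathbb E\,e^{-d\|\xi\|^2/(8R_0^2)}=(1+4\lambda/d)^{-d/2}\le e^{-\lambda}.$$

By Lemma 3.3, the step is $(1/N,D)$-expanding for the uniform measure on $K$, with $D(x)=\mathbb P(x+\xi\notin K)$. Lemma 3.2 with $D_0=1$ shows that the attack fails to leave $K$ with probability at most $2e^{-\lambda}$.

The output is $(\sigma/N)\Gamma w$, where $\Gamma$ is a $d\times k$ standard Gaussian matrix and $w\in\{0,1\}^k$. With probability at least $1-e^{-\lambda}$,
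$$\|\Gamma\|_{op}\le\sqrt d+\sqrt k+\sqrt{2\lambda}\le3\sqrt d$$
(Davidson and Szarek, 2001, Theorem II.13). Since $N\ge k/(2\lambda)$, the output then has norm at most $6\lambda\sigma\sqrt{d/k}=\varepsilon$. The total failure probability is at most $3e^{-\lambda}=\delta$. ∎

### B.2 Proof of Theorem 4.2

We count transcripts, as in Głuch and Urbanke (2021). Take $R=1$ and draw the centre of $K$ uniformly from $rB$. Let $W$ be $X$ minus the centre. Given $X=x$ with $\|x\|\le r-1$, the vector $W$ is uniform on $B$. The probability that $\|X\|\le r-1$ tends to one as $r\to\infty$.

Fix such an $x$ and the coins of the attack. There are at most $2^k$ possible outputs. We have $\mathbb P(1-\|W\|^2\le1/(4d))\le1/8$. Outside this event, since $\varepsilon^2\le1/(8d)$, success requires $\langle W,\Delta\rangle>1/(16d)$ for one of these outputs with $\|\Delta\|\le\varepsilon$.

The cap bound $\mathbb P(W_1\ge s)\le e^{-ds^2/2}$ and a union bound give probability at most $2^ke^{-25k/8}\le1/8$ for this event. The fooling rate averaged over the centre is thus at most $1/4+o(1)$ as $r\to\infty$. So it is at most $1/3$ for some centre. ∎

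## C Proof of Theorem 5.1: Arbitrary norms

Let $\delta\le1/100$ and $d\ge\delta^{-2}$, and put $A=d/\delta$. By Auerbach's lemma, some linear image of $B$ lies between the unit balls of $\ell_1$ and $\ell_\infty$. After scaling, we may assume
$$\delta^{-1}[-1,1]^d\subseteq B\subseteq[-A,A]^d ,$$
so (3) holds. We apply Lemma A.1 and condition on the points $(y_z)$. Until the last subsection, $S$ is a fixed finite set with $t_S\ge(1-\delta)t$, and $Z$ is uniform on $S$.

Fix $m\in[d]$. Split $[d]$ into consecutive blocks $I_1,\dots,I_J$ of size at most $m$, where $J=\lceil d/m\rceil$. Let $j(i)$ be the index of the block containing $i$.

### C.1 Neighbouring points have almost the same anchors

For $j\in[J]$, let $P_j$ be the following Markov kernel on $S$. From $z$, propose one of the $2d$ points $z\pm e_i$ uniformly. Accept the proposal if it lies in $S$ and $j(i)\ge j$, and otherwise stay. Put
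$$\tau=d^{10},\qquad M_j=\frac1\tau\sum_{n=0}^{\tau-1}P_j^n .$$
The kernel $M_j$ is symmetric and does not change the blocks before $I_j$. Sampling from it costs at most $\tau$ queries. Write $M_j(z)$ for the distribution $M_j(z,\cdot)$.

**Lemma C.1.** *For every $j\in[J]$,*
$$\mathbb E\sum_{i:\,j(i)\ge j}\mathbf 1\{Z+e_i\in S\}\ \mathrm{TV}\big(M_j(Z),M_j(Z+e_i)\big)\le\frac1{2d^3}.$$

*Proof.* Drop the index $j$. Let $(Z_n)$ be the stationary chain with kernel $P$, and let $H_n=H(Z_n\mid Z_0)$ denote conditional Shannon entropy. By stationarity and the Markov property, $H(Z_{n+1}\mid Z_0,Z_1)=H_n$. Hence
$$H_{n+1}-H_n=\mathbb E\,\mathrm{KL}\big(P^n(Z_1)\,\|\,P^{n+1}(Z_0)\big).$$
The sum of these terms over $n<\tau$ is $H_\tau$. This is at most $d\log(2\tau+1)$, because $Z_\tau-Z_0\in[-\tau,\tau]^d$.

Also, $\mathrm{TV}(M(z),(MP)(z))\le1/\tau$ for every $z$. Convexity of total variation, Pinsker's inequality and Cauchy–Schwarz now give
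$$\mathbb E\,\mathrm{TV}\big(M(Z_0),M(Z_1)\big)\le\sqrt{\frac{d\log(2\tau+1)}{2\tau}}+\frac1\tau\le\frac1{4d^4},$$
where we used $d\ge10^4$. Each allowed move has probability $1/(2d)$, and the claim follows. ∎

### C.2 Local histograms give the current point enough mass

Given $z\in S$, do the following independently for each $j\in[J]$.

1. Draw an anchor $W_j\sim M_j(z)$.
2. Draw $N=(2\tau+1)^md^4$ independent points from $M_j(W_j)$.
3. Let $\hat q_j$ be the empirical distribution of their coordinates in $I_j$.

Let $\hat q=\hat q_1\otimes\dots\otimes\hat q_J$. We regard it as a density on $\mathbb R^d$ that is constant on unit cubes. Write $\mathbb E_z$ for expectation over this procedure, and put
$$\hat Y=\big(|S|\,\hat q(z)\big)^{1/d}.$$

**Lemma C.2.** *If the procedure is started at $Z$, then for every $\theta\in(0,1]$,*
$$\mathbb E\,(1-\hat Y/\theta)_+\le2\delta+\frac Jd\,\theta^{d/J}.$$

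*Proof.* Let $q_j(\cdot\mid w)$ be the marginal of $M_j(w)$ on the block $I_j$. Let $\pi_j(\cdot\mid w)$ be the conditional law of $Z_{I_j}$ given that the earlier blocks of $Z$ agree with those of $w$. Abbreviate
$$q_j=q_j(Z_{I_j}\mid W_j),\qquad\pi_j=\pi_j(Z_{I_j}\mid W_j).$$
The points $W_j$ and $Z$ agree on the blocks before $I_j$. So the chain rule gives $\prod_j\pi_j=1/|S|$.

Since $M_j$ is symmetric, the law of $Z$ given $W_j$ is $M_j(W_j)$. Therefore
$$\mathbb E\Big[\frac{\pi_j}{q_j}\,\Big|\,W_j\Big]=\sum_{a:\,q_j(a\mid W_j)>0}\pi_j(a\mid W_j)\le1 .$$
Let $Y=(|S|\prod_jq_j)^{1/d}$. By the AM–GM inequality,
$$\mathbb E\,Y^{-d/J}=\mathbb E\prod_j(\pi_j/q_j)^{1/J}\le1.$$
For $b,y>0$, convexity gives $y^{-b}\ge1+b(1-y)$, and hence $(1-y)_+\le y^{-b}/b$. It follows that
$$\mathbb E(1-Y/\theta)_+\le(J/d)\,\theta^{d/J}.$$

It remains to account for sampling error. Given $W_j$, the histogram $\hat q_j$ is independent of $Z$. Also, $q_j(\cdot\mid W_j)$ has at most $(2\tau+1)^m$ atoms. Thus
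$$\mathbb E\left|\frac{\hat q_j(Z_{I_j})}{q_j}-1\right|=\mathbb E\sum_a\big|\hat q_j(a)-q_j(a\mid W_j)\big|\le\sqrt{\frac{(2\tau+1)^m}N}=\frac1{d^2}.$$
By Markov's inequality and a union bound, $\hat q_j(Z_{I_j})\ge(1-\delta)q_j$ for all $j$, except with probability at most $1/(d\delta)\le\delta$. In that case $\hat Y\ge(1-\delta)Y$, and so $(1-\hat Y/\theta)_+\le\delta+(1-Y/\theta)_+$. ∎

### C.3 A field with large divergence

Let $\kappa=1/(3d^3)$, and define
$$\Omega=K_S\cap\kappa\mathbb Z^d,\qquad\Omega^\circ=\{x\in\Omega:\ x+\kappa e_i\in\Omega\text{ for all }i\}.$$
Let $\nu$ be the uniform probability measure on $\Omega$, restricted to $\Omega^\circ$ without renormalization. Using Lemma A.2 with $L=B$, set
$$v(x)=\mathbb E_{\lfloor x\rfloor}\,G^{\hat q}(x)\quad(x\in\Omega),\qquad D(x)=\sum_i\frac{v_i(x+\kappa e_i)-v_i(x)}\kappa\quad(x\in\Omega^\circ).$$
Since $B$ is convex, $v(x)\in B$.

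**Lemma C.3.** *Let $\theta\in(0,1]$ and $D_0=(1-4\delta)\theta t$. Then*
$$\int(D_0-D)_+\,d\nu\le D_0\Big(2\delta+\frac Jd\,\theta^{d/J}\Big)+\delta .$$

*Proof.* Fix $x\in\Omega^\circ$ and let $z=\lfloor x\rfloor$. The point $z^i=\lfloor x+\kappa e_i\rfloor$ lies in $S$ and equals $z$ or $z+e_i$.

By Lemma A.2(a), $G_i^{\hat q}$ depends on $\hat q$ only through $\hat q_1,\dots,\hat q_{j(i)}$. These histograms are independent, and each depends on the starting point only through its anchor. Since $|G_i^{\hat q}|\le A$,
$$\Big|v_i(x+\kappa e_i)-\mathbb E_z\,G_i^{\hat q}(x+\kappa e_i)\Big|\le2A\sum_{j\le j(i)}\mathrm{TV}\big(M_j(z),M_j(z^i)\big). \tag{4}$$
Every kernel on the right is one in which coordinate $i$ is free to move.

Let $\mathrm{err}(x)$ be the sum over $i$ of the right-hand side of (4), divided by $\kappa$. In each cube, $z^i\ne z$ for a fraction $\kappa$ of the mesh points. So Lemma C.1 gives
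$$\int\mathrm{err}\,d\nu\le\frac{2AJ}{2d^3}\le\frac1{d\delta}\le\delta .$$

By (4) and Lemma A.2(b,c),
$$\begin{aligned}D(x)+\mathrm{err}(x)&\ge\frac{1-2\delta}{1+\delta}\;d\;\mathbb E_z\big(\hat q(z)\,\mathrm{vol}\,B\big)^{1/d}\\&\ge(1-3\delta)\,t_S\,\mathbb E_z\hat Y\ \ge\ (1-4\delta)\,t\,\mathbb E_z\hat Y .\end{aligned}$$
Hence $(D_0-D(x))_+\le D_0\,\mathbb E_z(1-\hat Y/\theta)_++\mathrm{err}(x)$. Integrate and apply Lemma C.2. ∎

### C.4 The attack

Let $\eta=\kappa/(3dA)$ and $T=\lfloor(1-4\delta)/\eta\rfloor$. Start at a uniform mesh point $x_0$ of $C_Z$, which is a uniform point of $\Omega$. At the current point $x$, proceed as follows.

1. Test $x$ and all the points $x+\kappa e_i$. If one of them, say $x'$, is outside $K_S$, return $\Delta=y_{\lfloor x'\rfloor}-X$. Otherwise, if $T$ steps have been taken, give up.
2. Draw a fresh $\hat q$ from $\lfloor x\rfloor$, and put $b=G^{\hat q}(x)$.
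3. Choose $i\in[d]$ uniformly. Move to $x+\kappa e_i$ with probability $1/3$, move to $x-\kappa e_i$ with probability $(1-b_i/A)/3$, and otherwise stay. Return to step 1.

The number of queries is at most $(T+1)\big(d+1+J(N+1)\tau\big)=d^{O(m)}$.

**The attack leaves the region.** Let $Q$ be the transition kernel restricted to $\Omega^\circ$. Fix $x\in\Omega^\circ$. Adding the probabilities of staying at $x$ and of arriving from a neighbour gives
$$\sum_{y}Q(y,x)\le1-\frac1{3d}\sum_i\Big(2-\frac{v_i(x)}A\Big)+\frac1{3d}\sum_i\Big(2-\frac{v_i(x+\kappa e_i)}A\Big)=1-\eta D(x).$$
So $Q$ is $(\eta,D)$-expanding for $\nu$. We have $D_0\le d\le1/\eta$ and $1-5\delta\le\eta T\le1$. By Lemmas 3.2 and C.3, the attack gives up with probability at most
$$e^{-(1-9\delta)\theta t}+\frac Jd\,\theta^{d/J}+3\delta . \tag{5}$$

**The attack respects the budget.** A step from $x$ has mean $\eta v(x)\in\eta B$. The sum of these conditional means up to the stopping time therefore lies in $(1-4\delta)B$.

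The rest of the displacement is a stopped martingale. Its expected squared Euclidean norm is at most $T\kappa^2\le3dA\kappa\le\delta$. With probability at least $1-\delta$, it thus lies in $[-1,1]^d\subseteq\delta B$. Finally, $x'-x\in\delta B$. On this event $x'-x_0\in(1-2\delta)B$, and the output is successful by Lemma A.1(c).

### C.5 Conclusion

The weighted AM–GM inequality gives
$$e^{-(1-a)s}\le e^{-s}+a\qquad(0\le a\le1,\ s\ge0). \tag{6}$$
Add to (5) the probability $\delta$ of exceeding the budget and the probability $\delta$ from Lemma A.1(b). For every $\theta\in(0,1]$ we obtain
$$1-\mathrm{FR}(\mathcal A;\varepsilon)\le e^{-\theta t}+\frac Jd\,\theta^{d/J}+14\delta . \tag{7}$$
The attack depends on $B$, $\delta$ and $m$, but not on $t$ or $\theta$.

For (A), take $m=\lceil1/\delta\rceil$ and $\theta=1$, so that $J/d\le2\delta$. By (2) and (7), the failure probability is at most $(1-t/d)^d+17\delta$. Replacing $\delta$ by $\delta/100$ gives the statement.

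For (B), take $m=1$, $\delta=d^{-1/2}$ and $\theta=(\log t)/t$ in (7). ∎

## D Proof of Theorem 6.1: $\ell_p$ norms

Fix $\delta\le1/100$ and $m=\lceil\delta^{-2}\rceil$. Asymptotic notation refers to $d\to\infty$, with constants that depend only on $\delta$. We may assume $t\ge\delta$, since otherwise the claimed bound is negative.

Scale the coordinates so that $B$ is the $\ell_p$ ball of radius $d^{1/p}/\delta$. Then (3) holds for large $d$. As before, condition on a set $S$ with $t_S\ge(1-\delta)t$. Start from a uniform point $x_0$ of $C_Z$, which is uniform on $K_S$.

### D.1 Splitting the budget

Let $\mathcal I$ be the family of the $d$ cyclic intervals of length $m$ in $[d]$. Let $L\subseteq\mathbb R^m$ be the $\ell_p$ ball of radius $m^{1/p}/\delta$. Then $[-1,1]^m\subseteq L\subseteq(m/\delta)[-1,1]^m$. Each coordinate lies in $m$ intervals. So for vectors $w_I$ supported on $I$, Hölder's inequality gives
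$$w_I\in L/m\ \text{ for all }I\in\mathcal I\quad\Longrightarrow\quad\sum_Iw_I\in B. \tag{8}$$

The unit $\ell_p$ ball in $\mathbb R^n$ has volume $(2\Gamma(1+1/p))^n/\Gamma(1+n/p)$, and
$$(s/e)^s\le\Gamma(1+s)\le e(1+s)(s/e)^s.$$
So the $n$th root of the volume of the ball of radius $n^{1/p}$ lies between $(e(1+n))^{-1/n}c_p$ and $c_p$. Here $c_p=2\Gamma(1+1/p)(pe)^{1/p}$ and $c_\infty=2$. By the choice of $m$,
$$(\mathrm{vol}\,L)^{1/m}\ge(1-\delta)(\mathrm{vol}\,B)^{1/d}. \tag{9}$$

### D.2 One move in dimension $m$

Put
$$\Lambda=\lceil\log^2d\rceil,\qquad\rho=\frac1{m\Lambda},\qquad\eta=\frac1{\Lambda d},\qquad a=\frac d{\Lambda^2}.$$
For a set $F\subseteq\mathbb R^m$ of finite positive volume, let $\theta(F)=d\,(\mathrm{vol}\,L/\mathrm{vol}\,F)^{1/m}$.

**Lemma D.1.** *There is a random move that uses at most $\Lambda^{3m}$ queries to $F$ and has displacement in $\rho L$, with the following property. Uniformly in $F$, it sends Lebesgue measure to a measure whose density on $F$ is at most*
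$$1-\eta\big[(1-4\delta)\min(\theta(F),\Lambda)-o(1)\big].$$

*Proof.* Let $\xi$ be the difference of two independent uniform points of $[0,a)^m$, and let $\varphi(y)=\mathbb P(y+\xi\in F)$. We mix two moves.

*With probability $\delta$*, make the segment move with $N=\lceil a/\rho\rceil$. Its displacement lies in $\rho L$, and $\delta/N\ge\eta\Lambda$ for large $d$. By Lemma 3.3, this branch lowers the density at $y\in F$ by at least $\eta\Lambda(1-\varphi(y))$.

*With probability $1-\delta$*, draw a uniformly shifted grid of cubical *windows* of side $\Lambda d$. Divide each window into $\Lambda^{3m}$ cells of side $a$. Draw a uniform point in each cell, and mark the cell if its point lies in $F$. Only the window containing $x$ has to be queried. If that window has no marked cell, stay at $x$. Otherwise, let $q$ be the uniform density on its marked cells, and move to $x+\rho G^q(x)$, where $G^q$ takes values in $L$.

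By Lemma A.2, the map $x\mapsto x+\rho G^q(x)$ is triangular, and its $i$th component is strictly increasing in $x_i$. It is therefore injective. Changing variables one coordinate at a time shows that it expands volume by the factor $\prod_i(1+\rho\,\partial_iG_i^q)\ge1$. On marked cells this factor is at least $1+g$, where
$$g=(1-2\delta)\,\rho m\,(\mathrm{vol}\,L/w)^{1/m}=O(\rho/a)$$
and $w\ge a^m$ is the marked volume in the window.

Fix $y$, and let $n_y$ be the number of windows that meet $y+\rho L$. The new density at $y$ is at most $n_y$. It is at most $1/(1+g)$ if $y+\rho L$ lies inside one marked cell. We have
$$\mathbb En_y\le1+O(\rho/(\Lambda d))=1+o(\eta).$$
The set $y+\rho L$ crosses a cell boundary with probability $O(\rho/a)$, and $(\rho/a)^2=o(\eta)$. So the expected density at $y$ is at most
$$1-\mathbb E\big[g\,\mathbf 1\{\text{the cell of }y\text{ is marked}\}\big]+o(\eta).$$

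The cell of $y$ is marked with probability $\varphi(y)$. Given this event, $\mathbb Ew\le\mathrm{vol}\,F+a^m$. We now use Jensen's inequality, together with $\rho m=\eta d$ and $\mathrm{vol}\,L\ge1$. The expectation above is at least
$$(1-2\delta)\,\eta\,\varphi(y)\big(\theta(F)^{-m}+\Lambda^{-2m}\big)^{-1/m}\ge(1-3\delta)\,\eta\,\varphi(y)\min(\theta(F),\Lambda).$$
Multiply by $1-\delta$ and add the contribution of the first branch. ∎

### D.3 Most points have small slices

For $x\in K_S$ and $I\in\mathcal I$, let $F_I(x)\subseteq\mathbb R^m$ be the slice of $K_S$ obtained by fixing the coordinates of $x$ outside $I$. Let $V_I$ be its volume, and let $\theta_I=\theta(F_I(x))$. Since $K_S$ is a union of unit cubes, $V_I\ge1$. Hence $\theta_I=O(d)$.

Let $x$ be uniform on $K_S$, and let $\pi_i(x)$ be the conditional density of $x_i$ given $x_{<i}$. Then $\prod_i\pi_i=1/|S|$. Conditioning on the coordinates outside $I$ gives
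$$\mathbb E\Big[V_I\prod_{i\in I}\pi_i\Big]=\mathbb E\int_{F_I}\prod_{i\in I}\pi_i\;dx_I\le1,$$
where we integrate in decreasing order of the index. Put $Y=|S|^{1/d}\prod_IV_I^{-1/(md)}$. Then $Y^{-m}$ is the geometric mean of the $d$ variables $V_I\prod_{i\in I}\pi_i$. So $\mathbb EY^{-m}\le1$, and
$$\mathbb E(-\log Y)_+\le1/m\le\delta . \tag{10}$$

Let $t_1=(1-2\delta)\min(t,1/\delta)$. By (9), the geometric mean of the $\theta_I$ is at least $(1-\delta)t_SY\ge t_1Y$. The quantity $t_1(1+\log(\theta_I/t_1))$ is at most $\theta_I$. It is also bounded above by $O(\log d)$, hence by $\Lambda$ for large $d$. Averaging over $I$ gives
$$\frac1d\sum_I\min(\theta_I,\Lambda)\ge t_1(1+\log Y). \tag{11}$$

### D.4 The attack

Repeat the following step up to $T=\lfloor(1-3\delta)\Lambda d\rfloor$ times. Choose $I\in\mathcal I$ uniformly, apply the move of Lemma D.1 in the slice $F_I(x)$, and test the new point. If the new point $x$ is outside $K_S$, return $y_{\lfloor x\rfloor}-X$. This takes at most $T(\Lambda^{3m}+1)=d(\log d)^{O(m)}$ queries.

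By Lemma D.1, Fubini's theorem and (11), the step is $(\eta,D)$-expanding for the uniform measure on $K_S$, with
$$D\ge D_0(1+\log Y)-o(1),\qquad D_0=(1-4\delta)t_1.$$
By Lemma 3.2, (10) and (6), the attack fails to leave $K_S$ with probability at most
$$e^{-(1-10\delta)\min(t,1/\delta)}+\delta+o(1)\le e^{-t}+12\delta+o(1).$$

By the Chernoff bound and a union bound, with probability $1-o(1)$ every interval is chosen at most $(1-2\delta)\Lambda$ times. By (8), the total displacement then lies in $(1-2\delta)B$, so Lemma A.1(c) applies. Adding the probability $\delta$ from Lemma A.1(b) and using (2), we obtain for large $d$
$$1-\mathrm{FR}(\mathcal A;\varepsilon)\le(1-t/d)^d+14\delta .$$
Replacing $\delta$ by $\delta/100$ completes the proof. ∎
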